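# Sharp asymptotics for extension from the half-axis and optimal Hestenes weights

Claude

*Autonomous unpublished manuscript*

**Abstract** A density on $[0,\infty)$ can be estimated by smoothing its Hestenes extension with a kernel designed for the whole line. The norm of the extension then enters the error bounds. We determine how small this norm can be. For each fixed $1\le p\le\infty$, the least norm of an extension from $W_p^s(0,\infty)$ to $W_p^s(\mathbb R)$, linear or not, is asymptotic to $e^{4Gs/\pi}/(4\sqrt s)$ as the integer $s$ grows, where $G$ is Catalan's constant. Even the leading constant is independent of $p$. For every $s$ we solve the problem of choosing Hestenes weights under two norm criteria. For the uniform norm and $s+1$ matching conditions, the best Hestenes operators asymptotically lose the factor $\sqrt s$. Finally, when the kernel and bandwidth are optimal on the line under $L_2$-Sobolev smoothness, a mean squared error criterion at the boundary is inflated by $e^{8Gs/\pi}$, up to a power of $s$, even with the best weights.

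**Keywords** Hestenes' extension · Extension constants · Optimal weights · Boundary effects · Kernel density estimation

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R_+=[0,\infty)$. Ordinary kernel estimators are biased near zero. Mynbaev and Martins-Filho (2019) correct this by estimating the extension of Hestenes (1941),

$$
\mathcal Ef(x)=f(x)\ \ (x\ge0),\qquad \mathcal Ef(x)=\sum_{j=1}^N k_jf(-w_jx)\ \ (x<0). \tag{1}
$$

Here the weights $w_j$ are positive, and the coefficients $k_j$ make derivatives match at zero. With a kernel $K$ and a bandwidth $h$, their estimator is

$$
\hat f(x)=\frac1{nh}\sum_{\nu=1}^n\left[K\Big(\frac{x-X_\nu}h\Big)+\sum_{j=1}^N\frac{k_j}{w_j}K\Big(\frac{x+X_\nu/w_j}h\Big)\right]. \tag{2}
$$

They obtain the usual bias rates by bounding a norm of $\mathcal Ef$ by the same norm of $f$. The boundary thus affects only constants. However, their simulations deteriorate quickly as the order increases, and they ask whether the weights can be chosen optimally.

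The constant in such a bound cannot be less than the minimal norm of an extension. For the Sobolev spaces $W^s_p$ this minimal norm is known to grow exponentially in $s$ (see Burenkov and Gorbunov 1997; Burenkov 1998; Burenkov and Kalyabin 2000). For general $p$, the upper and lower bounds known to us have different bases. The sharpest earlier result we know is due to Kalyabin (2002, 2006). For $p=2$ he constructed the best operator and proved that the logarithm of its norm is asymptotic to $s\log\lambda$, where

$$
\lambda=e^{4G/\pi}=3.2099\ldots,\qquad G=\int_0^{\pi/4}\log\cot t\,dt .
$$

As for the weights, Epstein and Jiang (2022) minimize $\sum|k_j|$ over weights in a given bounded interval, which leads to Chebyshev nodes.

In this paper we prove that the minimal norm itself is asymptotic to $\lambda^s/(4\sqrt s)$ for every fixed $1\le p\le\infty$. When $p=\infty$, two thirds of this lower bound is already forced by densities. We then optimize the weights in (1) under two criteria that control the extension and its $s$th derivative together. We also show that $\lambda$ governs the estimator at the boundary when the kernel and bandwidth are optimal on the line for $p=2$.

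The main proof constructs nearly extremal functions by Mellin inversion and stationary phase. Their amplitudes approximate the outer functions of Szegő's extremal problem, and their derivatives of order $s$ are shaped by adding harmonics. The choice of weights uses the classical Chebyshev–Markov–Bernstein argument (Achieser 1956), applied to the polynomial of Butterworth (1930).

Section 2 treats arbitrary extensions, Sect. 3 the choice of weights and Sect. 4 the estimator. Section 5 concludes. The proofs are in the Appendix.

## 2 Extension of functions defined on $[0,\infty)$

Let $s\ge1$ be an integer and $1\le p\le\infty$. On both $\mathbb R_+$ and $\mathbb R$, we give the real Sobolev space $W_p^s$ the norm $\|f\|_{s,p}=\|f\|_p+\|f^{(s)}\|_p$. Put

$$
\underline\tau_{s,p}=\sup_{0\ne f\in W_p^s(\mathbb R_+)}\ \inf\left\{\frac{\|g\|_{s,p}}{\|f\|_{s,p}}:\ g\in W_p^s(\mathbb R),\ g=f\text{ on }\mathbb R_+\right\}.
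$$

Let $\tau_{s,p}$ be the infimum of the norms of all linear extension operators. Clearly $\underline\tau_{s,p}\le\tau_{s,p}$.

**Theorem 1** (1) *For each fixed $1\le p\le\infty$, as $s\to\infty$,*

$$
\underline\tau_{s,p}\sim\tau_{s,p}\sim\frac{\lambda^s}{4\sqrt s}. \tag{3}
$$

(2) *There are densities $f_s\in W^s_\infty(\mathbb R_+)$ such that every extension $g\in W_\infty^s(\mathbb R)$ of $f_s$ satisfies*

$$
\|g\|_{s,\infty}\ge(1+o(1))\frac{\lambda^s}{6\sqrt s}\,\|f_s\|_{s,\infty},
$$

*where $o(1)$ depends only on $s$.*

*Remark 1* The lower bounds allow $g$ to be chosen with full knowledge of $f$. Thus they cannot be avoided by additional reflections, smooth cutoffs or weights that depend on $f$.

*Remark 2* Relation (3) also holds for the norms $(\|f\|_p^r+\|f^{(s)}\|_p^r)^{1/r}$, $1\le r\le\infty$. In the proof, a factor $2$ is merely replaced by $2^{1/r}2^{1-1/r}$. The case $p=r=2$ sharpens the theorem of Kalyabin (2002).

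## 3 Optimal choice of weights

**Assumption 1** The numbers $w_1,\dots,w_N$ are distinct and positive, $k_1,\dots,k_N$ are real and nonzero, and

$$
\sum_{j=1}^N(-w_j)^mk_j=1,\qquad m=0,\dots,s-1. \tag{4}
$$

The number $N$ is unrestricted. Mynbaev and Martins-Filho (2019) take $N=s+1$ and also impose (4) for $m=s$. The case $N=s$ is their construction with index $s-1$.

Under Assumption 1, $\mathcal E$ maps $W^s_p(\mathbb R_+)$ into $W^s_p(\mathbb R)$. By the triangle inequality its norm is at most $1+C_p$, where

$$
C_p=\max\Big\{\sum_j|k_j|w_j^{-1/p},\ \sum_j|k_j|w_j^{s-1/p}\Big\}.
$$

We minimize $C_2$, which controls the mean squared error in Sect. 4, and $C_\infty$, which corresponds to bounded derivatives. Let

$$
Q(z)=\prod_{j=1}^s\big(z+e^{i\pi(2j-s-1)/(2s)}\big).
$$

This real polynomial has its zeros in the open left half-plane, and $|Q(iu)|^2=1+u^{2s}$ for real $u$. Its continuous argument $\psi(u)=\arg Q(iu)$ increases strictly from $0$ to $s\pi/2$ on $[0,\infty)$.

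**Theorem 2** *Let Assumption 1 hold.*

(1) *We have $C_2\ge\frac14\big(Q(1)^2-Q(-1)^2\big)$. Equality holds if and only if $N=s$ and, up to order,*

$$
w_j=\Big[\psi^{-1}\Big(\frac{(2j-1)\pi}4\Big)\Big]^2,\qquad j=1,\dots,s. \tag{5}
$$

(2) *Suppose that (4) also holds for $m=s$. Then the norm of $\mathcal E$ on $W_\infty^s$ equals $C_\infty$, and over all such operators*

$$
\inf C_\infty=\tfrac14\big(Q(1)^2+Q(-1)^2\big).
$$

*The infimum is not attained. It is approached, as $\varepsilon\to0$, by the $s+1$ weights $\varepsilon$, $1/\varepsilon$ and $[\psi^{-1}(j\pi/2)]^2$, $j=1,\dots,s-1$.*

(3) *Both optimal values are $\frac14\lambda^s(1+O(1/s))$. In particular, the infimum in part (2) is asymptotic to $\sqrt s\,\tau_{s,\infty}$.*

*Remark 3* For $s=2$ the weights (5) are $2\pm\sqrt3$. For $s=3$ they are $1$ and $(7\pm3\sqrt5)/2$. They give the best exponential order for all $p$ at once. Indeed, $\psi'\le2s$ on $[0,1/2]$, and the set (5) is invariant under $w\mapsto1/w$. Hence $(3s)^{-2}\le w_j\le(3s)^2$ and $C_p\le3sC_2$.

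*Remark 4* The customary choices $w_j=j$ and $w_j=1/j$, $j=1,\dots,s+1$, have the same $C_\infty$, and it is at least $(s+1)^{s+1}$. Table 1 shows that the difference is large even for small $s$.

**Table 1** Norm of $\mathcal E$ on $W_\infty^s$ with $s+1$ matching conditions

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $w_j=j$ or $1/j$ | 7 | 65 | 831 | 13569 | 269823 |
| Infimum over all weights | 1 | 3 | 9 | 28.3 | 89.7 |

## 4 Estimation with an unmodified kernel

A large extension need not produce a large error on $\mathbb R_+$. We now show that it does for the kernel that is optimal on the line.

Let $K\in L_1\cap L_2$ be even, and let $K_l(t)=K(t)+\sum_j(k_j/w_j)K(t/w_j)$, $t\ge0$, be the kernel that (2) applies at $x=0$. The variance and squared bias constants on the line and at the boundary are

$$
V=\int_{\mathbb R}K^2,\qquad B=\sup_{0\ne g\in W_2^s(\mathbb R)}\frac{|\int_{\mathbb R} Kg-g(0)|^2}{\|g^{(s)}\|_2^2},
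$$

$$
V_l=\int_0^\infty K_l^2,\qquad B_l=\sup_{0\ne f\in W_2^s(\mathbb R_+)}\frac{|\int_0^\infty K_lf-f(0)|^2}{\|f^{(s)}\|_2^2}.
$$

The constants $V$ and $V_l$ are denoted $\Gamma$ and $\Gamma_l$ by Mynbaev and Martins-Filho (2019). For densities in $W_2^s$ with $f\le M_0$ and $\|f^{(s)}\|_2\le M_s$, we use the criteria

$$
R=\frac{M_0V}{nh}+M_s^2h^{2s-1}B,\qquad R_l=\frac{M_0V_l}{nh}+M_s^2h^{2s-1}B_l .
$$

Since the scale can be absorbed into $K$, pointwise minimization in the Fourier domain shows that $R$ is minimized by

$$
\int_{\mathbb R} K(t)e^{-iut}dt=\frac1{1+u^{2s}},\qquad h^{2s}=\frac{M_0}{nM_s^2}. \tag{6}
$$

This is the familiar spline kernel (see Silverman 1984 for $s=2$). Put $\gamma=\pi/(2s)$ and $c_m=\prod_{l=1}^m\cot l\gamma$, with $c_0=1$.

**Theorem 3** *Let Assumption 1 hold.*

(1) *If $B<\infty$, then $R_l\le(1+C_2^2)R$. Moreover, $E(\hat f(x)-f(x))^2\le(1+C_2^2)R$ for all $x\ge0$ and all densities as above. For the weights (5), $1+C_2^2\sim\lambda^{2s}/16$.*

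(2) *For the kernel and bandwidth (6), whatever the weights and their number,*

$$
\frac{R_l}R\ \ge\ 2\sin\gamma\,\Bigg(\sum_{\substack{0\le m<s\\ m\text{ even}}}\frac{c_m^2}{\sin(m+1)\gamma}\Bigg)^2\ \ge\ (1+o(1))\frac{\pi\lambda^{2s}}{32s^2}. \tag{7}
$$

*Remark 5* The middle term in (7) is at least $9$, $60$ and $3000$ for $s=3$, $4$ and $6$. This loss is not intrinsic to the boundary. On $W^s_2(\mathbb R_+)$ with the Hilbert norm, the functional $f\mapsto f(0)$ has squared norm $1/\sin\gamma$ (Kalyabin 2004). Using its Riesz representer in place of $K_l$ gives $R_l/R=2s$.

## 5 Summary and conclusions

For fixed $p$, the best constant in a Sobolev bound for an extension from the half-axis is asymptotic to $\lambda^s/(4\sqrt s)$. Hestenes' formula attains this exponential order with explicit weights, whereas the customary weights have superexponential norms on $W_\infty^s$. For the kernel and bandwidth (6), no choice of weights avoids an exponential loss at the boundary. We have not treated Besov norms, and the lower bound (7) is not asserted for other kernels.

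## Appendix: Proofs

Write $\beta=1/p$, $1/p'=1-\beta$ and $[f]_p=\max\{\|f\|_p,\|f^{(s)}\|_p\}$. The constants $c,C>0$ do not depend on $s$ or on the order $m$ of a derivative.

For $\phi\in W_p^s(\mathbb R_+)$ and $\phi_*\in W_{p'}^s(\mathbb R_+)$,

$$
\Big|\sum_{m=0}^{s-1}(-1)^m\phi^{(m)}(0)\phi_*^{(s-1-m)}(0)\Big|\le\|\phi\|_{s,p}[\phi_*]_{p'}. \tag{8}
$$

Indeed, intermediate derivatives belong to $L_p$ and $L_{p'}$, respectively, so the same sum evaluated at $t$ is integrable. Its derivative is $\phi\phi_*^{(s)}-(-1)^s\phi^{(s)}\phi_*$, and Hölder's inequality applies.

On the strip $\Sigma=\{0\le\operatorname{Re}\zeta\le1\}$ define

$$
H(\zeta)=\int_0^\zeta\log\cot\frac{\pi u}2\,du,
$$

using the principal logarithm. The cotangent has positive real part inside $\Sigma$. Hence $H$ is analytic there and continuous on $\Sigma$, and $H(1-\zeta)=H(\zeta)$. For $\eta>0$ and $j=0,1$,

$$
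H(j+i\eta)=\frac{\pi\eta}2+i(-1)^j\Theta(\eta),\qquad\Theta(\eta)=\int_0^\eta\log\coth\frac{\pi u}2\,du. \tag{9}
$$

Because $|\operatorname{Im}H'|\le\pi/2$, the function $\operatorname{Re}H(x+i\eta)-\pi\eta/2$ is nonincreasing in $\eta\ge0$. It tends to zero by (9), since $\operatorname{Re}H'\to0$. Therefore

$$
0\le\operatorname{Re}H(\zeta)-\tfrac\pi2|\operatorname{Im}\zeta|\le H(\operatorname{Re}\zeta). \tag{10}
$$

On $(0,1)$ we have $H''(x)=-\pi/\sin\pi x$, and $H(1/2)=2G/\pi$. Thus

$$
H(x)\le\frac{2G}\pi-\frac\pi2\Big(x-\frac12\Big)^2, \tag{11}
$$

and the two sides differ by $O((x-1/2)^4)$.

Put $\zeta_m=(m+\beta)/s$ for $0\le m<s$. Replacing $(p,m)$ by $(p',s-1-m)$ replaces $\zeta_m$ by $1-\zeta_m$, and so leaves $H(\zeta_m)$ unchanged. Call $m$ *central* if $|m-(s-1)/2|\le s^{2/3}$. By (11) and its error estimate, as $s\to\infty$,

$$
\sum_{m\text{ central}}e^{2sH(\zeta_m)}\sim\sqrt s\,\lambda^s,\qquad e^{sH(\zeta_m)}\le\lambda^{s/2}e^{-s^{1/3}}\ \text{ for all other }m. \tag{12}
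$$

**Lemma 1** *Let $F$ be continuous on $-\beta\le\operatorname{Re}z\le s-\beta$, analytic inside and real on the real axis. Suppose that $F(z)e^{-\pi|\operatorname{Im}z|/2}$ decays faster than any power of $|z|$, and that $F(z)=O(|z-z_0|^2)$ at $z_0=-\beta$ and $z_0=s-\beta$. Put*

$$
I_j(y)=\frac1{2\pi}\int_{\mathbb R}\Gamma(\beta-ir)F(js-\beta+ir)e^{ir(y+\log s)}dr,\qquad j=0,1,
$$

*where $\Gamma$ is the gamma function. Then there is a real $f\in C^\infty(0,\infty)$ with*

$$
\|f\|_p=\|I_0\|_p,\qquad\|f^{(s)}\|_p=\|I_1\|_p,\qquad f^{(m)}(0+)=(-1)^mF(m)\quad(0\le m<s).
$$

*Proof* Define $f$ by the case $m=0$ of

$$
f^{(m)}(t)=\frac{(-1)^m}{2\pi i}\int_{\operatorname{Re}z=-\beta}\Gamma(m-z)F(z)t^{z-m}dz. \tag{13}
$$

By Stirling's formula we may differentiate under the integral, which gives the other cases, and we may move the contour to $\operatorname{Re}z=s-\beta$. Any poles on the two boundary lines are cancelled by the zeros of $F$.

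For $m<s$, the residues contribute $(-1)^mF(m)+O(t)$. The remaining integral tends to zero as $t\to0$, by the Riemann–Lebesgue lemma. For $m=s$ no pole is crossed. With $t=se^y$ we therefore have $t^\beta f(t)=I_0(y)$ and $t^\beta f^{(s)}(t)=(-1)^sI_1(y)$. These give the norms. □

For $b\in C^1(0,\infty)$ put

$$
\mathcal N(b)=\sup_{\eta>0}(\eta^3+\eta^{-3})(|b(\eta)|+|b'(\eta)|),\qquad
J_\vartheta b(y)=\sqrt{\frac s{2\pi}}\int_0^\infty b(\eta)e^{is(y\eta-\vartheta(\eta))}d\eta .
$$

**Lemma 2** *Let $\vartheta$ be real and smooth on $(0,\infty)$, with $\vartheta''(\eta)\ge c\min(\eta,1/\eta)$ and $|\vartheta'(\eta)|\le C(1+|\log\eta|)$.*

(1) *$\|J_\vartheta b\|_p\le C\mathcal N(b)$, with $C$ depending only on $\vartheta$.*

(2) *For fixed $b\in C_c^\infty(0,\infty)$, $\|J_\vartheta b-Ae^{is\Psi}\|_p\to0$ as $s\to\infty$. Here, at $y=\vartheta'(\eta)$,*

$$
A(y)=e^{-i\pi/4}b(\eta)\vartheta''(\eta)^{-1/2},\qquad\Psi(y)=y\eta-\vartheta(\eta),
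$$

*and $Ae^{is\Psi}$ is taken to be zero outside the range of $\vartheta'$.*

*Proof* (1) Van der Corput's lemma (Stein 1993, Chap. VIII) bounds $|\int be^{is\phi}|$ over an interval by $C(s\min|\phi''|)^{-1/2}(\sup|b|+\int|b'|)$. Hence the interval $[2^\nu,2^{\nu+1}]$, $\nu\in\mathbb Z$, contributes at most $C\mathcal N(b)2^{-3|\nu|/2}$ to $|J_\vartheta b|$. This settles $p=\infty$.

By Plancherel's identity and integration by parts,

$$
\|J_\vartheta b\|_2=\|b\|_2,\qquad\|yJ_\vartheta b\|_2=\|b\vartheta'+ib'/s\|_2. \tag{14}
$$

Both are at most $C\mathcal N(b)$. The Cauchy–Schwarz inequality settles $p=1$, and the other cases follow.

(2) Take a compact neighborhood of $\vartheta'(\operatorname{supp}b)$ within the range of $\vartheta'$. On it, stationary phase (Hörmander 1983, Theorem 7.7.5) gives $J_\vartheta b=Ae^{is\Psi}+O(1/s)$ uniformly. Outside it, integration by parts gives $J_\vartheta b=O(s^{-1/2})$ uniformly. This proves convergence in $L_\infty$. By (14) the $L_1$ tails are uniformly small, so convergence also holds in $L_1$, and hence in $L_p$. □

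**Lemma 3** *There are numbers $\kappa_p>0$ with $\kappa_p\kappa_{p'}=1/2$ such that, for fixed $p$ and $\varepsilon\in(0,1)$, the following holds for all large $s$.*

(1) *There is $f\in W_p^s(\mathbb R_+)$ with $[f]_p\le(1+\varepsilon)s^\beta$, with $|f^{(m)}(0)|\le s^3e^{sH(\zeta_m)}$ for $0\le m<s$, and with*

$$
(-1)^mf^{(m)}(0)\ge(1-\varepsilon)\kappa_pe^{sH(\zeta_m)}\quad\text{for central }m.
$$

(2) *For each central $m$ there is $v_m\in W_p^s(\mathbb R_+)$ with $v_m^{(l)}(0)=\delta_{lm}$ for $0\le l<s$, and with*

$$
[v_m]_p\le(1+\varepsilon)\frac{s^{\beta-1}}{4\kappa_p}e^{sH(\zeta_m)}.
$$

*Proof* We treat both parts together. Let $\zeta=(z+\beta)/s$, and put

$$
\varsigma=1,\ \ S(z)=e^{sH(\zeta)}\ \text{ for part (1)};\qquad\varsigma=-1,\ \ S(z)=2\sin(\pi z)e^{-sH(\zeta)}\ \text{ for part (2)}.
$$

By (10), $S(z)=O(e^{\pi|\operatorname{Im}z|/2})$ for fixed $s$. We shall apply Lemma 1 to $F(z)=S(z)U(\zeta)$, with $U$ real on the real axis. Fix a small $\delta>0$.

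*Step 1: the boundary integrals.* For $j=0,1$ let

$$
\vartheta_j(\eta)=\eta\log\eta-\eta-\varsigma(-1)^j\Theta(\eta),\qquad
\omega_j(\eta)=\eta\vartheta_j''(\eta)=1+\varsigma(-1)^j\frac{\pi\eta}{\sinh\pi\eta}.
$$

Both phases satisfy the conditions of Lemma 2. For $r>0$, Stirling's formula can be written as

$$
\Gamma(\beta-ir)=\sqrt{2\pi}\,r^{\beta-1/2}e^{-\pi r/2}e^{-i(r\log r-r)-i\pi(\beta-1/2)/2}\rho(r),
$$

where $|\rho(r)-1|+r|\rho'(r)|\le C/r$ for all $r>0$. For $r\le1$ this bound follows directly from the definition of $\rho$.

In part (2) we write $2\sin\pi z=ie^{-i\pi z}(1-e^{2\pi iz})$. On both lines the last factor equals $1-e^{-2\pi i\beta-2\pi r}$. We absorb it into $\rho$, which preserves the bound. Using (9) and substituting $r=s\eta$, we obtain

$$
I_j=\pm2s^\beta\operatorname{Re}J_{\vartheta_j}\big[e^{i\alpha_0}\eta^{\beta-1/2}\rho(s\eta)U(j+i\eta)\big], \tag{15}
$$

with a real constant $\alpha_0$ independent of $s$.

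Call $b$ *flat* if $b$ and $b'$ decay faster than any power at $0$ and at $\infty$. For fixed flat $b$ we have $\mathcal N\big(b(\eta)(\rho(s\eta)-1)\big)=O(1/s)$. By Lemma 2(1), the factor $\rho$ can thus be dropped from such terms with an error $o(s^\beta)$ in $L_p$.

*Step 2: the amplitude.* The function $\xi(\zeta)=\tan\frac\pi2(\zeta-\frac12)$ maps the interior of $\Sigma$ conformally onto the unit disc. It sends $1/2$ to $0$, and it sends $0,1,\pm i\infty$ to the fourth roots of unity. On each of the four boundary half-lines, normalized arc length on the circle corresponds to $\frac14\varpi(\eta)d\eta$, where $\varpi(\eta)=2/\cosh\pi\eta$. The substitution $\cos\theta=1/\cosh\pi\eta$ gives

$$
\int_0^\infty\varpi=1,\qquad\int_0^\infty\varpi\log\varpi=\frac2\pi\int_0^{\pi/2}\log(2\cos\theta)\,d\theta=0.
$$

Norms of periodic functions will refer to normalized measure on a period. Let $\mu_p=\|\cos\|_p$, $a_0=1/(2\mu_p)$ and $a_1=\mu_{p'}$. Define $\ell$ on the boundary by

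$$
e^{\ell(j\pm i\eta)}=a_j\,\varpi(\eta)^\beta\,\omega_j(\eta)^{1/2-\beta}.
$$

Viewed on the circle, $\ell$ is continuous away from the four exceptional points and grows at most logarithmically near them. Define $\log\kappa_p$ to be its mean, so that

$$
\log\kappa_p=\frac12\log\frac{\mu_{p'}}{2\mu_p}+\frac{1-2\beta}4\int_0^\infty\varpi(\eta)\log\Big(1-\frac{\pi^2\eta^2}{\sinh^2\pi\eta}\Big)d\eta .
$$

This does not depend on $\varsigma$, and $\kappa_p\kappa_{p'}=1/2$.

Let $\Phi_0=\exp\{-\delta(1-\xi^4)^{-1/2}\}$. Then $|\Phi_0|\le\exp\{-\delta|1-\xi^4|^{-1/2}/\sqrt2\}$. Hence $\ell-\log|\Phi_0|$ is at least $\ell$ and tends to $+\infty$ at the exceptional points. Truncate it from above and approximate the truncation uniformly by a cosine polynomial. This yields a real polynomial $\Pi$ with $\operatorname{Re}\Pi(\xi)\le\ell-\log|\Phi_0|$ on the circle and $\Pi(0)\ge\log\kappa_p-\delta$. The function $\Phi=\Phi_0e^{\Pi(\xi)}$, regarded as a function of $\zeta$, satisfies

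$$
\Phi(1/2)\ge e^{-2\delta}\kappa_p,\qquad|\Phi|\le e^\ell\ \text{ on }\partial\Sigma. \tag{16}
$$

It decays faster than any power at $0$, $1$ and $\infty$ in $\Sigma$. On each open boundary half-line it is smooth, flat and free of zeros.

Put $u=1$ for part (1) and $u=1/\xi$ for part (2), so that $|u|=1$ on $\partial\Sigma$. Let

$$
b_j(\eta)=e^{i\alpha_0}\eta^{\beta-1/2}(\Phi u)(j+i\eta).
$$

Choose $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\mathcal N((1-\chi)b_j)\le\delta$ for $j=0,1$. Let $A_j,\Psi_j$ be given by Lemma 2(2) for $\chi b_j$ and $\vartheta_j$. The substitution $y=\vartheta_j'(\eta)$ and (16) give

$$
\|A_j\|_p\le\big\|\Phi(j+i\eta)\,\omega_j^{\beta-1/2}\big\|_{L_p(0,\infty)}\le a_j\|\varpi^\beta\|_{L_p(0,\infty)}=a_j. \tag{17}
$$

*Step 3: the harmonics.* There is a real trigonometric polynomial

$$
T(\theta)=\cos\theta+\sum_{l\ge2}t_l\cos l\theta\qquad\text{with}\qquad\|T\|_p\le\frac{1+\delta}{2\mu_{p'}}.
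$$

To obtain it, take a function that nearly attains equality in Hölder's inequality against $\cos\theta$. Symmetrize it so that it is even and changes sign under $\theta\mapsto\theta+\pi$. Then take a Fejér mean and normalize.

Since $b_1$ has no zeros, $A_1=|A_1|e^{i\alpha}$ with $|A_1|$ and $\alpha$ smooth on the range of $\vartheta_1'$. For $l\ge2$ put $\vartheta^{[l]}(\eta)=l\vartheta_1(\eta/l)$. Lemma 2 applies to this phase, its derivative has the same range as $\vartheta_1'$, and its function $\Psi$ is $l\Psi_1$. We can therefore choose $d_l\in C_c^\infty(0,\infty)$ so that

$$
J_{\vartheta^{[l]}}\big[e^{i\alpha_0}\eta^{\beta-1/2}\Phi(1+i\eta)d_l(\eta)\big]=t_l|A_1|e^{il(s\Psi_1+\alpha)}+o(1)\quad\text{in }L_p. \tag{18}
$$

Define the finite sum $D_s=\sum_{l\ge2}d_le^{is(\vartheta_1-\vartheta^{[l]})}$ for $\eta>0$, and set $D_s(-\eta)=\overline{D_s(\eta)}$. Write $D_s(\eta)=\int\hat D_s(\sigma)e^{i\sigma\eta}d\sigma$. Then $\hat D_s$ is real and bounded uniformly in $s$.

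The point is that $\vartheta_1'(\eta)-\vartheta_1'(\eta/l)>0$. Hence, on the supports and for both signs of $\eta$, the derivatives of all phases in $D_s$ lie in an interval $[2cs,Cs]$. Three integrations by parts give $\hat D_s(\sigma)=O((s+|\sigma|)^{-3})$ outside $[cs,2Cs]$. Let

$$
Z_s(\zeta)=\int_{cs}^{2Cs}\hat D_s(\sigma)e^{\sigma(\zeta-1)}d\sigma .
$$

This function is entire and real on the real axis. The difference $Z_s(1+i\eta)-D_s(\eta)$ and its derivative are uniformly $O(1/s)$. Also,

$$
|Z_s(\zeta)|+|Z_s'(\zeta)|=O\big(s^2e^{-cs(1-\operatorname{Re}\zeta)}\big)\quad\text{on }\Sigma. \tag{19}
$$

Thus $Z_s$ supplies the harmonics on the right line and is negligible on the left line.

Insert $U=\Phi\cdot(u+Z_s)$ in (15). Lemma 2 and (18) give

$$
\pm\frac{I_0}{2s^\beta}=\operatorname{Re}(A_0e^{is\Psi_0})+\text{error},\qquad
\pm\frac{I_1}{2s^\beta}=|A_1|\,T(s\Psi_1+\alpha)+\text{error}.
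$$

The errors have $L_p$ norm at most $C\delta+o(1)$, with $C$ independent of $\delta$.

For $p<\infty$, the norms of the main terms tend to $\|A_0\|_p\mu_p$ and $\|A_1\|_p\|T\|_p$. To see this, approximate $|\cos|^p$ and $|T|^p$ uniformly by trigonometric polynomials and use the Riemann–Lebesgue lemma, noting that $\Psi_j'(y)=\eta>0$. For $p=\infty$ these products are immediate upper bounds. By (17) and the choice of $a_j$,

$$
\|I_j\|_p\le(1+C\delta+o(1))s^\beta,\qquad j=0,1. \tag{20}
$$

*Step 4: the values at zero.* For part (1), $F=S\Phi\cdot(1+Z_s)$ satisfies the conditions of Lemma 1, and

$$
(-1)^mf^{(m)}(0)=e^{sH(\zeta_m)}\Phi(\zeta_m)(1+Z_s(\zeta_m)).
$$

For small $\delta$ the assertions follow from (16), (19) and (20).

For part (2), replace $u=1/\xi$ by $1/(\xi-\xi(\zeta_m))$ and keep the same $Z_s$. For central $m$ this changes the amplitudes in (15) by $O(s^{-1/3})$ in the norm $\mathcal N$, so (20) holds uniformly in $m$. The pole at $z=m$ is cancelled by $\sin\pi z$, and Lemma 1 applies. The function $F$ vanishes at all other integers of the strip. Since $\xi'(1/2)=\pi/2$,

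$$
(-1)^mF(m)=\frac{2\pi s\,\Phi(\zeta_m)}{\xi'(\zeta_m)}e^{-sH(\zeta_m)}=(1+o(1))\,4s\,\Phi(1/2)e^{-sH(\zeta_m)}.
$$

Dividing the function from Lemma 1 by this number gives $v_m$. □

**Lemma 4** *For large $s$ and every noncentral $m$, there is $v_m$ with $v_m^{(l)}(0)=\delta_{lm}$ for $0\le l<s$ and $[v_m]_p\le Cs^3\lambda^{s/2}e^{-s^{1/3}}$ for all $p$.*

*Proof* We use the wider strip $-2\le\operatorname{Re}z\le s+1$. Put $s'=s+3$, $\zeta=(z+2)/s'$, $x=(m+2)/s'$ and

$$
F(z)=\frac{\sin\pi z}{\pi(z-m)}\exp\{s'(H(x)-H(\zeta))+\zeta^2-x^2\}.
$$

With $r=\operatorname{Im}z$, (10) gives $|F(z)|\le Ce^{s'H(x)}e^{\pi|r|/2-r^2/s'^2}$. Define $v_m$ by (13), integrating over $\operatorname{Re}z=-2$. For $0\le l\le s$, move the contour to $\operatorname{Re}z=l-2$ and to $\operatorname{Re}z=l+\frac12$. Stirling's formula gives, respectively,

$$
|v_m^{(l)}(t)|\le Cs^3e^{s'H(x)}t^{-2},\qquad|v_m^{(l)}(t)-\delta_{lm}|\le Cs^3e^{s'H(x)}t^{1/2}.
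$$

Use the first bound for $t\ge1$ and the second for $t\le1$, and apply (11). □

*Proof of Theorem 1* (1) For the lower bound, let $f$ and $f_*$ be given by Lemma 3(1) for $p$ and $p'$. Let $g$ be any extension of $f$, and apply (8) to $g(-t)$ and $f_*(t)$. The central terms have a common sign, and the others are negligible by (12). Hence

$$
\|g\|_{s,p}(1+\varepsilon)s^{1-\beta}\ge\Big|\sum_{m=0}^{s-1}f^{(m)}(0)f_*^{(s-1-m)}(0)\Big|\ge\Big(\frac{(1-\varepsilon)^2}2+o(1)\Big)\sqrt s\,\lambda^s. \tag{21}
$$

Since $\|f\|_{s,p}\le2(1+\varepsilon)s^\beta$ and $\varepsilon$ is arbitrary, $\liminf\sqrt s\,\lambda^{-s}\underline\tau_{s,p}\ge1/4$.

For the upper bound, let $v_m$ and $v_m^*$ be given by Lemmas 3(2) and 4 for $p$ and $p'$. Extend an arbitrary $f\in W_p^s(\mathbb R_+)$ by

$$
g(-t)=\sum_{m=0}^{s-1}(-1)^mf^{(m)}(0)v_m(t),\qquad t>0 .
$$

This extension is linear, and derivatives of order less than $s$ match at zero. By (8), $|f^{(m)}(0)|\le\|f\|_{s,p}[v^*_{s-1-m}]_{p'}$. Using (12), we get

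$$
\tau_{s,p}\le1+2\sum_{m=0}^{s-1}[v_m]_p[v^*_{s-1-m}]_{p'}\le\Big(\frac{2(1+\varepsilon)^2}{16\kappa_p\kappa_{p'}}+o(1)\Big)\frac{\lambda^s}{\sqrt s}.
$$

Since $\kappa_p\kappa_{p'}=1/2$, this proves (3).

(2) Take $f$ from Lemma 3(1) with $p=\infty$. For $\delta>0$ the function $(f(t)+1+\varepsilon)e^{-\delta t}$ is nonnegative, nonzero and integrable. Let $\delta\to0$ with $s$ fixed. Its norm has upper limit at most $3(1+\varepsilon)$, and its derivatives at zero tend to those of $f+1+\varepsilon$.

The added constant changes only the term $m=0$ in (21), by at most $2s^3$. Thus (21) holds for extensions of the new function when $\delta$ is small. Normalize this function to have integral one, and let $\varepsilon$ tend to zero slowly with $s$. □

*Proof of Theorem 2* Write $Q(z)^2=P_0(-z^2)+zP_1(-z^2)$, where $\deg P_0=s$ and $\deg P_1=s-1$. For $w>0$,

$$
P_0(w)=(1+w^s)\cos2\psi(\sqrt w),\qquad P_1(w)=w^{-1/2}(1+w^s)\sin2\psi(\sqrt w).
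$$

Also $2P_0(-1)=Q(1)^2+Q(-1)^2$ and $2P_1(-1)=Q(1)^2-Q(-1)^2$. From $z^sQ(1/z)=Q(z)$ we get $\psi(1/u)=s\pi/2-\psi(u)$. Hence both proposed sets of weights are invariant under inversion.

Conditions (4) for $m=0,\dots,d$ say that $\sum k_jP(w_j)=P(-1)$ whenever $\deg P\le d$. They force $N\ge d+1$, as is seen by taking $P(w)=\prod(w-w_j)$. When $N=d+1$, their unique solution is

$$
k_j=\prod_{l\ne j}\frac{1+w_l}{w_l-w_j}.
$$

For increasing weights the signs of these coefficients alternate, starting with plus. The conditions are preserved by $(w_j,k_j)\mapsto(1/w_j,(-w_j)^dk_j)$. This map interchanges the two sums in $C_2$ if $d=s-1$, and those in $C_\infty$ if $d=s$. For the proposed weights the two sums are therefore equal.

(1) We have

$$
P_1(-1)=\sum k_jP_1(w_j)\le\sum|k_j|w_j^{-1/2}(1+w_j^s)\le2C_2 .
$$

Equality requires $|\sin2\psi(\sqrt{w_j})|=1$ for every $j$. Since $N\ge s$, this forces (5). Conversely, for the weights (5), both $k_j$ and $P_1(w_j)$ have sign $(-1)^{j-1}$, and both inequalities are equalities.

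(2) Both sums in $C_\infty$ are at least one, by (4) with $m=0$ and $m=s$. Hence $\|\mathcal E\|\le C_\infty$.

For the converse, let $m\in\{0,s\}$. Using disjoint bumps, choose $\phi\in C_c^\infty(0,\infty)$ with $\|\phi^{(m)}\|_\infty=1$ and $\phi^{(m)}(w_j)=\operatorname{sign}k_j$. Apply $\mathcal E$ to $\phi(at)$, with $a\to0$ if $m=0$ and $a\to\infty$ if $m=s$. This gives $\|\mathcal E\|\ge\sum|k_j|w_j^m$.

Next,

$$
P_0(-1)=\sum k_jP_0(w_j)\le\sum|k_j|(1+w_j^s)\le2C_\infty .
$$

The first inequality is strict, because $|\cos2\psi|=1$ at only $s-1$ positive points, while $N\ge s+1$. For the proposed weights and small $\varepsilon$, every term satisfies $k_jP_0(w_j)\ge|k_j|(1+w_j^s)\cos2\psi(\sqrt\varepsilon)$. Hence $2C_\infty\to P_0(-1)$.

(3) Apply Poisson's formula for the right half-plane to $\log|Q|$, factor by factor. This gives

$$
\log Q(1)^2=\frac2\pi\int_0^\infty\frac{\log(1+u^{2s})}{1+u^2}du=\frac{4Gs}\pi+\frac4\pi\int_0^1\frac{\log(1+u^{2s})}{1+u^2}du=\frac{4Gs}\pi+O(1/s).
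$$

Finally, $Q(1)Q(-1)=1+(-1)^s$, so $Q(-1)$ is exponentially small. □

*Proof of Theorem 3* (1) For $m=0$ and $m=s$ we have $\|(\mathcal Ef)^{(m)}\|_2^2\le(1+C_2^2)\|f^{(m)}\|_2^2$. The estimator (2) is the sample mean of the function $\mathcal E^*[h^{-1}K((x-\cdot)/h)]$, where $\mathcal E^*$ is the adjoint in $L_2$. This function has squared norm at most $(1+C_2^2)V/h$, which bounds both the variance and $V_l$.

The mean of the estimator is $\int K(t)\mathcal Ef(x-ht)dt$. Its squared bias is thus at most $Bh^{2s-1}\|(\mathcal Ef)^{(s)}\|_2^2$. The same argument gives $B_l\le(1+C_2^2)B$. The last assertion follows from Theorem 2.

(2) Under (6), $R_l/R=(V_l+B_l)/(V+B)$. By Plancherel's identity, $\int Kg-g(0)=-\int K^{(s)}g^{(s)}$ for $g\in W_2^s(\mathbb R)$. On either domain, derivatives of order $s$ of functions in $W_2^s$ are dense in $L_2$, since a function orthogonal to them is a square integrable polynomial. It follows that

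$$
V+B=\frac1{2\pi}\int_{\mathbb R}\frac{du}{1+u^{2s}}=\frac\gamma{\pi\sin\gamma},\qquad
B_l=\int_0^\infty\Big[K^{(s)}(t)+\sum_jk_jw_j^{s-1}K^{(s)}(t/w_j)\Big]^2dt .
$$

Write $\tilde\phi(r)=\int_0^\infty\phi(t)t^{-1/2+ir}dt$, so that $\|\phi\|_2^2=\frac1{2\pi}\int|\tilde\phi|^2$. For real $\phi$, the unitary cosine and sine transforms leave $|\tilde\phi|$ unchanged (Titchmarsh 1948). Moreover, $\int_0^\infty u^{a-1}(1+u^{2s})^{-1}du=\gamma/\sin\gamma a$ for $0<\operatorname{Re}a<2s$. Hence, for $m=0$ and $m=s$,

$$
\big|\widetilde{K^{(m)}}(r)\big|^2=\frac{\gamma^2}{2\pi|\sin\gamma(m+\frac12+ir)|^2}.
$$

Let $Y(z)=1+\sum k_jw_j^z$, and let $\mathcal L$ be the positively oriented boundary of the strip $-\frac12<\operatorname{Re}z<s-\frac12$. We obtain

$$
V_l+B_l=\frac{\gamma^2}{4\pi^2}\int_{\mathcal L}\Big|\frac{Y(z)}{\sin\gamma(z+1)}\Big|^2|dz|. \tag{22}
$$

By (4), for $0\le m<s$ the value $Y(m)$ is $2$ if $m$ is even and $0$ if $m$ is odd.

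Consider

$$
\mathcal B(z)=\prod_{l=0}^{s-1}\frac{\sin\gamma(z+1+l)}{\sin\gamma(z-l)},\qquad q(z)=\sin\big(\gamma(z+\tfrac12)+\tfrac\pi4\big).
$$

The function $\mathcal B$ has modulus one on $\mathcal L$ and is bounded at infinity. Its poles in the strip are $m=0,\dots,s-1$. Since $c_{s-1-m}=c_m$, its residue at $m$ is

$$
(-1)^{s-1-m}c_mc_{s-1-m}/\gamma=(-1)^{s-1-m}c_m^2/\gamma .
$$

The function $q$ has no zeros in the closed strip, $0<q(m)\le1$, and $\int_{\mathcal L}|q|^{-2}|dz|=2\pi/\gamma$.

Denote the sum in (7) by $\Delta$. The residue theorem, the Cauchy–Schwarz inequality and (22) give

$$
\frac{2\Delta}\gamma\le\Big|\frac1{2\pi i}\int_{\mathcal L}\frac{Y(z)\mathcal B(z)}{q(z)\sin\gamma(z+1)}dz\Big|\le\frac1\gamma\Big(\frac{2\pi}\gamma(V_l+B_l)\Big)^{1/2}.
$$

Thus $V_l+B_l\ge2\gamma\Delta^2/\pi$, which is the first inequality in (7).

For the second, write $\log\cot x=-\log x+\log(x\cot x)$. Apply Stirling's formula to the first term and the midpoint rule to the second. Uniformly in central $m$,

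$$
\log c_m=sH\Big(\frac{m+1/2}s\Big)-\frac12\log(4s)+O(1/s).
$$

Even indices contribute asymptotically half of the sum in (12), and $\sin(m+1)\gamma\to1/\sqrt2$ for central $m$. Hence $\Delta\ge(1+o(1))\sqrt2\,\lambda^s/(8\sqrt s)$. Since $2\sin\gamma\sim\pi/s$, the result follows. □
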